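# Tight Memory Bounds for Sketching Convex Models over Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Tai, Sharan, Bailis and Valiant posed the $(\epsilon,p)$-approximate weight estimation problem: given a stream of convex losses with minimizer $w_*\in\mathbb R^d$, estimate each coordinate of $w_*$ to within $\epsilon\|w_*\|_p$. Their Weight-Median Sketch solves it for linear classifiers in space polylogarithmic in $d$. We determine how far this guarantee extends to other convex losses.

Suppose the Hessians have Schatten $q$-norm at most $\kappa$ times the regularization strength. Up to logarithmic factors and the trivial cap $d$, the optimal number of bits is $(\kappa/\epsilon^2)^{q/(q+1)}$ for $p=1$ and $(\kappa/\epsilon^2)\,d^{1-1/q}$ for $p=2$. For $1<p<2$, $q>1$ and polynomially large $d$, it is $(\kappa/\epsilon^2)^{\frac p{2-p}\cdot\frac q{q+1}}$. The lower bounds survive exponentially many passes, and the upper bounds need one pass in random order. For one pass in adversarial order, the optimal memory is exponential in the same quantities.

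## 1 Introduction

Sketches let a device with little memory answer questions about a stream that it cannot store. Classical sketches estimate item frequencies (Charikar et al., 2002; Cormode and Muthukrishnan, 2005). The Weight-Median Sketch (WM-Sketch) of Tai et al. (2018) estimates the weights of a regularized linear classifier trained on the stream. For normalized features and smoothness-to-regularization ratio $\kappa$, it achieves error $\epsilon\|w_*\|_1$ with $\tilde O(\kappa^2/\epsilon^4)$ counters, given several passes or a randomly ordered stream.

Tai et al. state their problem for arbitrary convex losses (their Definition 3), but analyze only linear classifiers. Multiclass, ranking and log-linear models fall under the definition and outside the analysis. They also expect adversarial orderings to be an obstacle, without proving a lower bound. This leaves three questions. Which convex losses can be sketched? How much memory do they need? How much does the order matter?

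In this work, we answer these questions in terms of curvature. The loss of a linear classifier has a rank-one Hessian, for which all Schatten norms agree. For other losses, "smooth" can mean anything from a bound on the trace ($q=1$) to a bound on the largest eigenvalue ($q=\infty$). The choice determines the memory, as Table 1 shows.

| Error | Trace ($q=1$) | Frobenius ($q=2$) | Operator ($q=\infty$) |
|---|---|---|---|
| $p=1$ | $Q^{1/2}$ | $Q^{2/3}$ | $Q$ |
| $p=3/2$ | between $Q^{3/4}$ and $Q$ | $Q^2$ | $Q^3$ |
| $p=2$ | $Q$ | $Q\sqrt d$ | $d$ |

*Table 1: Optimal memory for large $d$, up to logarithmic factors, with $Q=\kappa/\epsilon^2$.*

The lower bounds hide an exponentially large lookup table in one convex loss. An ordinary least-squares example pulls the minimizer to an address, and one weight then displays the bit stored there. The difficulty is to keep the Hessian small at every point, including points correlated with many addresses. We do this with a threshold that rises just fast enough to hide all but a few addresses from each point.

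Our contributions are as follows:

- We prove memory lower bounds for weight estimation that hold in any order and for exponentially many passes. For $p\in\{1,2\}$ they lose no logarithmic factor. They show that the trace is the only Schatten norm that permits the $\ell_2$ guarantee in space polylogarithmic in $d$.
- We give matching algorithms. For the $\ell_1$ guarantee they use $\tilde O(\sqrt\kappa/\epsilon)$ bits whenever the Hessian trace is bounded, which includes multiclass logistic regression.
- We show that adversarial order exponentiates the one-pass memory for general convex losses.

## 2 Related Work

**Sketching Classifiers.** The closest work after Tai et al. is by Mahankali and Woodruff (2021). They obtain the $\ell_2$ guarantee, a smaller deterministic sketch for the $\ell_1$ guarantee, and extensions to kernels. These are upper bounds for linear and kernel classifiers. Our algorithm for $p=2$ extends their $\ell_2$ guarantee to general convex losses. Linear losses already encode turnstile heavy hitters, which gives a one-pass lower bound of $\Omega(\epsilon^{-p})$ (Jowhari et al., 2011). We know of no earlier lower bound for weight estimation that depends on the curvature.

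**Memory Lower Bounds for Optimization.** Dagan et al. (2019) and Andoni et al. (2020) prove streaming lower bounds for linear prediction and SVMs. Marsden et al. (2022) and Menart et al. (2026) prove memory–query trade-offs for first-order methods. Those algorithms must output a full solution. Ours need only report one coordinate, and they may inspect each loss completely.

**Curvature and Compression.** Yue et al. (2023) use shared Gaussian projections to obtain communication bounds governed by a Hessian trace. Maurey's sampling argument and its greedy versions give $k$-sparse points with error $O(1/k)$ on the $\ell_1$ ball (Shalev-Shwartz et al., 2010). Our rounding argument uses the Schatten bound to reach $O(k^{-1-1/q})$.

**Borrowed Techniques.** Our counting step is that of Nečiporuk (1966), in the form used for space-bounded communication (Brody et al., 2013; Arunachalam and Podder, 2020). Feldman (2016) encodes a subset of a packing in a convex function. Our rising threshold is similar in purpose to the wall function of Bubeck et al. (2019), and our smooth maximum is the Tsallis one (Blondel et al., 2020). The new part of the construction is the tight global control of Schatten norms.

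The algorithms use stochastic proximal steps (Asi and Duchi, 2019), randomized rounding of weights (Golovin et al., 2013), paired rounding (Srinivasan, 2001), compactors (Karnin et al., 2016), and the selection rule of Lepski (1990).

## 3 Background

**Conventions and Notation.** We write $\|H\|_{(q)}$ for the $\ell_q$ norm of the singular values of $H$, and $q'=q/(q-1)$. Expressions at $q=\infty$ are read as limits. Constants $c,C$ may depend on $p$ and $q$. The notation $\tilde O$ hides factors polylogarithmic in the problem parameters.

### 3.1 Random Perturbations

Both algorithms rely on the fact that low curvature makes noise cheap.

**Lemma 1.** *Let $D$ be convex and $C^2$, with $\|\nabla^2D\|_{(q)}\le\kappa$ everywhere. Let $b_1,\dots,b_m$ be orthonormal. If the $\xi_i$ are independent standard Gaussians, or independent uniform signs, then*
$$\mathbb E\,D\Big(w+\sigma\sum_i\xi_ib_i\Big)\le D(w)+\sigma^2\kappa\,m^{1-1/q}.$$

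*Proof.* Let $P$ project onto the span of the $b_i$. In the Gaussian case, the derivative of the left side with respect to $\sigma^2$ is $\frac12\mathbb E\operatorname{tr}(P\nabla^2D)$. By Hölder's inequality this is at most $\frac12\kappa m^{1-1/q}$. A uniform sign equals $\sqrt{\pi/2}\;\mathbb E[g\mid\operatorname{sign}g]$ for a standard Gaussian $g$. Jensen's inequality then gives the second case with constant $\pi/4$. ∎

### 3.2 Two Standard Bounds

**Lemma 2** (Nayak, 1999). *Bob holds $X\subseteq[M]$, Alice holds $j\in[M]$, and they share random bits. If one message from Bob lets Alice decide whether $j\in X$ with probability $2/3$, it has at least $(1-H(1/3))M\ge M/16$ bits, where $H$ is binary entropy.*

**Lemma 3** (Vershynin, 2018, Theorem 4.4.5). *An $r\times n$ matrix of independent uniform signs has operator norm at most $C(\sqrt r+\sqrt n+x)$ with probability at least $1-2e^{-x^2}$.*

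## 4 Problem Statement

The stream consists of convex $C^2$ losses $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$. Let
$$f=\frac1T\sum_tf_t,\qquad w_*=\arg\min_w\ f(w)+\frac\lambda2\|w\|_2^2 .$$
We assume $\|\nabla^2f_t(w)\|_{(q)}\le\kappa\lambda$ for all $t$ and $w$, where $\kappa\ge1$. Dividing by $\lambda$, we take $\lambda=1$.

**Definition 1** (Weight estimation; Tai et al., 2018). Given any $i\in[d]$, return $\hat w_i$ with $|\hat w_i-(w_*)_i|\le\epsilon\|w_*\|_p$.

**Memory Model.** An $S$-bit algorithm has a state in $\{0,1\}^S$. In each step it reads one loss in full. Its next state may be any function of the current state, that loss, the step number and a read-only random string. It answers from its final state and the random string. Thus we charge only for what is remembered between losses, in both the upper and the lower bounds.

For $0<\epsilon\le1/2$, $p\in[1,2]$ and $q\in[1,\infty]$, define
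$$Q=\frac\kappa{\epsilon^2},\qquad K=\begin{cases}\min\big\{d,\ Q^{\frac p{2-p}\cdot\frac q{q+1}}\big\}&\text{if }1\le p<2,\\[2pt] \min\big\{d,\ Q\,d^{1-1/q}\big\}&\text{if }p=2.\end{cases}$$

Like the online theorem of Tai et al., our upper bounds use rough knowledge of scale. We assume known numbers $B$ and $\rho\ge2$ with
$$B/\rho\le\|w_*\|_p\le B,\qquad\|\nabla f_t(0)\|_2\le B.\tag{1}$$
The memory depends only polylogarithmically on $\rho$. Our hard instances satisfy (1) with $\rho=4\kappa$.

## 5 Finding the Heavy Weights of a Convex Model

In this section, we describe two algorithms for the normalized case $\|w_*\|_p\le1$ and $\|\nabla f_t(0)\|_2\le G$. Both use *draws*, meaning independent uniformly random losses from the stream. Appendix A.2 removes the normalization.

### 5.1 Gaussian Sketch

For $p=2$ we follow the WM-Sketch in training a randomly projected model. We use a dense projection and an implicit update.

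> **Algorithm 1.** Let $k=\lceil Qd^{1-1/q}+C\epsilon^{-2}\log(2d)\rceil$, and let $R\in\mathbb R^{k\times d}$ have independent $N(0,1/k)$ entries. Set $\eta=\epsilon^2/(G+\kappa+1)^2$ and $z=0$.
>
> For each of $\lceil2\eta^{-1}\ln(1/\epsilon)\rceil$ draws $f_t$, update
> $$z\leftarrow\arg\min_{z'}\ \eta\Big(f_t(R^\top z')+\tfrac12\|z'\|_2^2\Big)+\tfrac12\|z'-z\|_2^2 .$$
> Return $R^\top z$.

When $K=d$, for any $p$, we run this algorithm with $R=I$.

### 5.2 Rounded Active Set

For $p<2$ we keep an explicit sparse vector. Set
$$\theta=Q^{-1/(2-p)},\quad W=\theta^{1-p},\quad k=\big\lceil(QW^2)^{q/(q+1)}\big\rceil,\quad\Delta=W/k,\quad\tau=\epsilon^2/W.$$
Since $QW^2=Q^{p/(2-p)}$, we have $k=\lceil K\rceil$ when $K<d$.

**Randomized Regularizer.** Rounding to the grid $\Delta\mathbb Z^d$ is cheap for $f$, by Lemma 1. It can be expensive for $\frac12\|w\|_2^2$, whose Hessian has full rank. We therefore replace the regularizer by one that is linear between grid points.

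Let the $U_i$ be independent and uniform on $[0,1]$. Let $r_i$ be the even convex function with $r_i(0)=0$ and slope $\theta+(m+U_i)\Delta$ on $(m\Delta,(m+1)\Delta)$, for $m=0,1,\dots$. We minimize
$$F(u)=f(u)+\sum_ir_i(u_i)+\kappa\big(\|u\|_1-20W\big)_+^2 .$$

**Levels.** Let $h=2^{-l_0}\Delta$, where $l_0\ge0$ is the least integer with $h\le\tau/(3\kappa)$. A coordinate has *level* $l\in\{0,\dots,l_0-1\}$ if its value is an odd multiple of $2^lh$. We write $F'(u;v)$ for the one-sided directional derivative.

> **Algorithm 2.** Set $u=0$ and repeat:
>
> 1. *Search.* Use draws to find $i$ and $\sigma=\pm1$ with $F'(u;\sigma e_i)\le-2\tau$, or to conclude that all these derivatives are at least $-4\tau$. In the second case, return $u$.
> 2. *Step.* Set $u\leftarrow u+\sigma he_i$.
> 3. *Compact.* While some level $l$ has at least $2k$ coordinates, form $k$ disjoint pairs of them. For each pair $(i,i')$, add $\pm2^lh\,(\operatorname{sign}(u_i)e_i-\operatorname{sign}(u_{i'})e_{i'})$ to $u$, with a fresh random sign.

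Compaction preserves $\|u\|_1$ and keeps every level small. The search is implemented in Appendix A.2.

## 6 Theoretical Analysis

We first allow repeated passes over the data, and then turn to a single pass. The proofs are in Appendix A.

### 6.1 Batch Setting

The hard streams contain only two distinct losses. One stores a table of $2^k$ bits, and the other selects an entry. Everything that an algorithm can learn from the first loss is recorded in the state transitions it causes. A small state has too few possible transitions to describe the table.

**Theorem 1.** *Fix $p$ and $q$. There are constants $c,C,\epsilon_0>0$ such that the following holds for all $\kappa\ge1$ and $\epsilon\le\epsilon_0$. Let*

- *$k=\lfloor cK\rfloor$ if $p\in\{1,2\}$;*
- *$k=\lfloor cK/\log^CQ\rfloor$ if $1<p<2$, $q>1$ and $d\ge Q^C$.*

*Suppose $k\ge1$ and $T$ is even. If an $S$-bit algorithm makes $J$ reads in total and answers each query with probability at least $2/3$, then*
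$$2S+\log_2J\ge k-4 .$$
*This holds whether the order of each pass is adversarial or uniformly random.*

**Theorem 2.** *Let $p\in[1,2]$ and $q\in[1,\infty]$, and assume (1). There is an algorithm with $K\cdot\operatorname{polylog}(dQ\rho/\delta)$ bits that uses $J_0=\operatorname{poly}(Q,\rho,\log(1/\delta))$ draws and, with probability $1-\delta$, achieves*
$$\|\hat w-w_*\|_\infty\le\epsilon\|w_*\|_p .$$
*In particular, $J_0$ passes in any order suffice.*

We point out three consequences.

**Dependence on Dimension.** For $p=2$, every $q>1$ forces $\Omega(d^{1-1/q})$ bits, even with constant $\kappa$ and $\epsilon$. Under ordinary smoothness ($q=\infty$), the bound is $\Omega(d)$. By contrast, the $\ell_1$ guarantee chosen by Tai et al. is achievable for all smooth convex losses with polylogarithmic dependence on $d$.

**Comparison with Frequency Estimation.** Count-Min achieves error $\epsilon\|w_*\|_1$ with $\tilde O(1/\epsilon)$ bits. For convex losses, the exponent of $1/\epsilon$ is $2q/(q+1)$. It matches Count-Min exactly when $q=1$.

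**A Jump at the Trace Norm.** Take $p=3/2$. For $q=1$, Algorithm 1 uses $\tilde O(Q)$ bits. For every $q>1$ and large $d$, the exponent of $Q$ exceeds $3/2$. The optimal exponent is therefore discontinuous at $q=1$, and the same comparison works for every $p\in(4/3,2)$.

### 6.2 Online Setting

**Theorem 3.** *Consider algorithms that make one pass.*

1. *In uniformly random order, the memory bound of Theorem 2 is achievable with failure probability $\delta+J_0^2/T$.*
2. *In adversarial order, under the hypotheses of Theorem 1, every algorithm needs $2^{k-4}$ bits.*
3. *In adversarial order, assuming (1), $2^{\tilde O(K)}$ bits suffice.*

For example, take $p=q=1$, $\kappa=1$ and $d=\lceil1/\epsilon\rceil$. The same family of data sets needs $2^{\Omega(1/\epsilon)}$ bits when sorted and $\tilde O(1/\epsilon)$ bits when shuffled. Tai et al. expected a stream sorted by label to be hard. Our hard order is similar: all copies of one loss come before all copies of the other.

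## 7 Applications

**Binary and Multiclass Classification.** Suppose $\|x_t\|_2\le1$. A binary loss $\ell(y_tw^\top x_t)$ with $\ell''\le\beta$ has Hessian trace at most $\beta$. Theorems 2 and 3 therefore reduce the $\tilde O(\kappa^2/\epsilon^4)$ memory of the WM-Sketch to $\tilde O(\sqrt\kappa/\epsilon)$ in our model.

The softmax loss with class probabilities $\pi$ has Hessian $(\operatorname{diag}\pi-\pi\pi^\top)\otimes x_tx_t^\top$, whose trace is at most one. So the same bound holds for $M$ classes, with error relative to the entrywise $\ell_1$ norm of the weight matrix. The dependence on $M$ is polylogarithmic, whereas Tai et al. suggest keeping $M$ sketches.

**Quadratic Losses.** Let $f_t(w)=\frac12w^\top A_tw-b_t^\top w$ and $q<\infty$. Form $A_t'$ by zeroing the eigenvalues of $A_t$ that are below $\epsilon$, so that $\operatorname{tr}A_t'\le\kappa^q\epsilon^{1-q}$. If $A$ and $A'$ are the averages, the minimizer moves by $(I+A')^{-1}(A-A')w_*$, which has norm at most $\epsilon\|w_*\|_2$.

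Hence $\tilde O(\kappa^q/\epsilon^{q+1})$ bits give the $\ell_2$ guarantee for quadratics. For finite $q$, the factor $d^{1-1/q}$ in Theorem 1 requires Hessians that vary from point to point.

## 8 Discussion

**Scope of the Lower Bounds.** The table loss is not the loss of a linear classifier. Our lower bounds concern the general problem, and do not decide its restriction to linear classifiers. The table takes $2^k$ bits to describe. This is inherent in the counting argument, since Bob could otherwise send the description.

**Costs Outside the Model.** We do not charge for the random string, which supplies $R$ and the $U_i$, or for temporary space while one loss is processed. Tai et al. use compact hash functions and fast updates. We make no comparable claim about running time.

**Remaining Cases.** For $q=1$ and $1<p<2$, our arguments leave a gap for large $d$, between $\Omega(Q^{p/2})$ and $\tilde O(\min\{Q,Q^{p/(4-2p)}\})$. For $1<p<2$ and $q>1$, we prove tightness only when $d\ge Q^C$.

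## 9 Conclusions

We determined the memory needed for $\ell_1$ and $\ell_2$ weight estimation under every Schatten bound on the Hessian, up to logarithmic factors. Weight recovery in small space extends well beyond linear classifiers. It matches the rates of frequency sketches exactly when the trace is bounded, and for general convex losses it depends on random order or repeated passes.

## A Proofs

### A.1 Proof of Theorem 1

We first define a smooth maximum that ignores negative inputs. We then show that a suitable set of addresses yields a hard stream, and construct two such sets.

**Lemma 4.** *For $b\ge2$ and any finite number of variables, there is a convex $C^2$ function $\Gamma$ with these properties, where $\pi_j=\partial_j\Gamma(v)$:*

1. *$\Gamma(v)=0$ if all $v_j\le0$, and $\Gamma(v)\ge v_j-1$ for every $j$.*
2. *$\pi_j\ge0$, $\sum_j\pi_j\le1$, and $\pi_j=0$ whenever $v_j\le0$.*
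3. *$\nabla^2\Gamma(v)\preceq b\operatorname{diag}(\pi_j^{1-1/b})$.*

*Proof.* Define
$$\Gamma(v)=\min_{\zeta\in\mathbb R}\Big\{\zeta+\frac1{b+1}\Big((1-\zeta)_+^{b+1}-1+\sum_j(v_j-\zeta)_+^{b+1}\Big)\Big\}.$$
This is a partial minimum of a jointly convex function, so it is convex. The minimizer is the unique solution of
$$(1-\zeta)_+^b+\sum_j(v_j-\zeta)_+^b=1.$$
It is nonnegative, and it is $C^1$ in $v$ by the implicit function theorem. Hence $\pi_j=(v_j-\zeta)_+^b$, which gives property 2 and shows that $\Gamma$ is $C^2$.

Freezing $\zeta$ gives a $C^2$ majorant that touches $\Gamma$ at $v$. Its Hessian is the matrix in property 3.

If all $v_j\le0$, then $\zeta=0$ and $\Gamma(v)=0$. Finally, keeping only the positive part that involves $v_j$ and minimizing over $\zeta$ gives $\Gamma(v)\ge v_j-1$. ∎

**Definition 2.** An *address system* with parameters $(k,n,m,\Lambda)$, where $\Lambda\ge1$, consists of:

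- vectors $a_1,\dots,a_{2^k}\in\mathbb R^m$, each with exactly $n$ nonzero entries, all equal to $\pm n^{-1/2}$;
- an even convex $C^2$ threshold $\Phi:\mathbb R^m\to[2,\infty)$;
- a number $b\ge2$.

Put $v_j(w)=8\langle a_j,w\rangle-\Phi(w)$, and call $j$ *visible* at $w$ if $v_j(w)>0$. We require:

- **(A1)** $\langle a_i,a_j\rangle\le1/8$ for $i\ne j$.
- **(A2)** For $0\le\alpha\le2$, we have $\Phi(\alpha a_j)\le4$, and $\nabla\Phi(\alpha a_j)$ is a multiple of $a_j$.
- **(A3)** $\|\nabla^2\Phi\|_{(q)}\le\Lambda$ everywhere.
- **(A4)** For every $w$, and all weights $\pi_j\ge0$ supported on the visible indices with $\sum_j\pi_j\le1$,
$$\Big\|b\sum_j\pi_j^{1-1/b}\,\nabla v_j(w)\nabla v_j(w)^\top\Big\|_{(q)}\le\Lambda.$$

**Lemma 5.** *Let $\epsilon\le1/24$. Suppose an address system satisfies $m<d$ and*
$$\Lambda\,n^{2/p-1}\le Q/19200.\tag{2}$$
*Then there are losses $g_X$ for $X\subseteq[2^k]$ and $h_j$ for $j\in[2^k]$ with the following properties. A stream with equally many copies of $2g_X$ and $2h_j$ satisfies the assumptions of Section 4, including (1) with $\rho=4\kappa$. Any valid estimate of its first weight determines whether $j\in X$.*

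*Proof.* We use coordinates $(y,w)\in\mathbb R\times\mathbb R^m$. Any remaining coordinates are unused and have optimal value zero. Let $\mu=20\epsilon n^{1/p-1/2}$, so that (2) reads $\mu^2\Lambda\le\kappa/48$. With $\psi(x)=\ln(1+e^x)$, define
$$\begin{aligned}N(w)&=\Gamma\big((v_i(w))_{i\in X}\big),\\ g_X(y,w)&=\mu^2\big[\psi(y/\mu+N(w))+\Phi(w)\big],\\ h_j(y,w)&=\tfrac\kappa4(\langle a_j,w\rangle-1)^2-\langle a_j,w\rangle.\end{aligned}$$

*Curvature.* By the chain rule, Lemma 4 and (A4),
$$\nabla^2N=H-\Big(\sum_i\pi_i\Big)\nabla^2\Phi,\qquad H\succeq0,\quad\|H\|_{(q)}\le\Lambda.$$
For a unit vector $x$, Cauchy–Schwarz gives $\langle\nabla N,x\rangle^2\le\sum_i\pi_i\langle\nabla v_i,x\rangle^2$. Since $\pi_i\le b\pi_i^{1-1/b}$, condition (A4) implies $\|\nabla N\|_2^2\le\Lambda$.

Write $e=(1,\mu\nabla N)$. Then
$$\nabla^2g_X=\psi''ee^\top+\mu^2\Big[\psi'H+\Big(1-\psi'\sum_i\pi_i\Big)\nabla^2\Phi\Big],$$
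where the bracket acts on the $w$ block. We have $0<\psi'<1$ and $0<\psi''\le1/4$, so every term is positive semidefinite. The total Schatten norm is at most $\frac14+3\mu^2\Lambda\le\kappa/2$. The Hessian of $h_j$ has rank one and norm $\kappa/2$.

*The minimizer.* First minimize the regularized objective over the plane $w=\alpha a_j$. On this plane it equals
$$g_X(y,\alpha a_j)+\tfrac{\kappa+2}4(\alpha-1)^2+\tfrac12y^2-\tfrac12.$$
Let $\phi(\alpha)=\Phi(\alpha a_j)$. This function is convex and lies in $[2,4]$ on $[0,2]$, so $|\phi'(1)|\le2$. Stationarity in $\alpha$ says
$$\tfrac{\kappa+2}2(\alpha-1)+\mu^2\big(\phi'(\alpha)-\phi'(1)\big)=-\mu^2\big(\psi'\langle\nabla N,a_j\rangle+\phi'(1)\big).$$
The two terms on the left cannot have opposite signs. Therefore
$$|\alpha-1|\le2\mu^2(\sqrt\Lambda+2)/\kappa\le6\mu^2\Lambda/\kappa\le1/8.$$

At this point, (A1) and (A2) give $v_i\le9/8-2<0$ for $i\ne j$, and $v_j\ge7-4=3$. So $\nabla N$ and $\nabla\Phi$ are multiples of $a_j$. The full gradient of the objective lies in the plane, and hence vanishes. The point is the global minimizer.

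*Reading the bit.* At the minimizer, Lemma 4 gives $N=0$ if $j\notin X$, and $N\ge2$ if $j\in X$. Put $x=-y/\mu$. Stationarity in $y$ says $x=\psi'(N-x)\in(0,1)$. Thus $x<1/2$ when $j\notin X$, and $x>\psi'(1)>0.73$ when $j\in X$.

Since $\|a_j\|_p=n^{1/p-1/2}$ and $|y|\le\mu$,
$$\tfrac78n^{1/p-1/2}\le\|w_*\|_p\le2n^{1/p-1/2}.$$
The permitted error is therefore at most $\mu/10$, which separates the two cases.

Finally, the gradients of $2g_X$ and $2h_j$ at the origin have norms $\mu$ and $\kappa+2$. So (1) holds with $B=(\kappa+2)n^{1/p-1/2}$ and $\rho=4\kappa$. ∎

The first construction uses dense addresses and a quadratic threshold.

**Lemma 6.** *There is an absolute integer constant $C_0$ such that the following holds for $k\ge1$ and $n\ge C_0k$. If $q>1$ or $n=C_0k$, there is an address system with $m=n$ and $\Lambda=C(1+kn^{1/q-1})$.*

*Proof.* Choose the $a_j$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, (A1) fails with probability at most $4^ke^{-n/128}\le1/4$.

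For $I\subseteq[2^k]$, let $A_I$ have rows $a_j$ for $j\in I$. Apply Lemma 3 with $x^2=3k|I|$. The total failure probability is at most $\sum_{r\ge1}2^{kr}\cdot2e^{-3kr}<1/4$. We can thus fix vectors that satisfy (A1) and, for an absolute constant $C_1$,
$$\|A_I\|_{\rm op}^2\le C_1(1+|I|k/n)\quad\text{for all }I.\tag{3}$$

Let $\gamma=16C_1k/n$, which is at most $1/2$ for large $C_0$. Set $\Phi(w)=2+\gamma\|w\|_2^2$. Then (A2) holds, and $\|\nabla^2\Phi\|_{(q)}=2\gamma n^{1/q}$ gives (A3).

For (A4), suppose the set $I$ of indices visible at $w$ is nonempty, so that $w\ne0$. Each $j\in I$ has $8\langle a_j,w\rangle>\Phi(w)\ge2\sqrt{2\gamma}\|w\|_2$, and therefore
$$\langle a_j,w\rangle^2>2C_1(k/n)\|w\|_2^2.$$
Summing over $I$ and comparing with (3) gives $|I|<n/k$. Hence $\|A_I\|_{\rm op}\le\sqrt{2C_1}$.

Each $j\in I$ also has $8\langle a_j,w\rangle>\gamma\|w\|_2^2$. It follows that $\gamma\sqrt{|I|}\,\|w\|_2\le8\sqrt{2C_1}$. The matrix $Z$ with rows $\nabla v_j=8a_j-2\gamma w$, for $j\in I$, therefore satisfies $\|Z\|_{\rm op}\le24\sqrt{2C_1}$.

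The norm in (A4) is at most $b\|Z\|_{\rm op}^2\|(\pi_j^{1-1/b})_j\|_q$. If $q>1$, take $b=\max\{2,q'\}$. Then $(1-1/b)q\ge1$, so the last factor is at most one. If $n=C_0k$, take $b=2$. The last factor is then at most $|I|<C_0$. ∎

For $1<p<2$, it is better to scatter sparse addresses in a larger space. Sparsity keeps $\|a_j\|_p$ small, and the extra dimensions reduce the curvature that the threshold needs.

**Lemma 7.** *For $q>1$ and $k\ge1$, there is an address system with $n\le Ck^{1+1/q}$, $m\le Ck^{1+1/q+q'}$ and $\Lambda=C\log(2k)$.*

*Proof.* Let $s=2q'$, so that $2-2/s=1+1/q$. For a large constant $C_2$, put $n=\lceil C_2k^{1+1/q}\rceil$ and $m=n\lceil(C_2k)^{q'}\rceil$. Split $[m]$ into $n$ equal blocks. A random address $a$ has one nonzero entry in each block, with independent uniform positions and signs.

We claim that for every fixed $w$ with $\|w\|_s\le1$,
$$\Pr[\langle a,w\rangle>1/16]\le e^{-3k}.\tag{4}$$
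The $k$ coordinates of $w$ that are largest in magnitude contribute at most $k^{1-1/s}/\sqrt n\le C_2^{-1/2}$. The other coordinates contribute a sum of $n$ independent symmetric terms, each bounded by $k^{-1/s}/\sqrt n\le1/(k\sqrt{C_2})$. The variance of this sum is at most $\|w\|_2^2/m\le m^{-1/q'}\le1/(C_2k)$. Bernstein's inequality gives (4) for large $C_2$.

Draw $2^k$ independent addresses. Since $\|a_j\|_s\le1$, inequality (4) shows that (A1) fails with probability at most $4^ke^{-3k}<1/4$.

Take a net of the $\ell_s$ unit sphere with radius $1/(16\sqrt m)$ and at most $(33\sqrt m)^m$ points. At one net point, the probability that $m^2$ addresses have inner product above $1/16$ is at most $(2^ke^{-3k})^{m^2}\le e^{-2m^2}$. The union bound over the net is below $1/4$. Moving to the nearest net point changes each inner product by at most $1/16$. So we can fix addresses that satisfy (A1) and
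$$\#\{j:\ 8\langle a_j,w\rangle>\|w\|_s\}\le m^2\quad\text{for all }w.\tag{5}$$

Let $\varrho(w)=(1+\|w\|_s^s)^{1/s}$ and $\Phi=1+\varrho$. This function is even, convex, $C^2$ and 1-Lipschitz in $\ell_2$. We have $\varrho(\alpha a_j)\le3$ for $0\le\alpha\le2$, and the nonzero entries of $a_j$ have equal magnitude, so (A2) holds. Differentiating twice gives
$$0\preceq\nabla^2\Phi\preceq\frac{s-1}\varrho\operatorname{diag}\big(|w_i/\varrho|^{s-2}\big).$$
For finite $q$ we have $(s-2)q=s$, so the right side has Schatten norm at most $s-1$. For $q=\infty$ we have $s=2$, and the same bound holds. This proves (A3).

Since $\Phi(w)>\|w\|_s$, at most $m^2$ indices are visible at any point, by (5). Take $b=2\log_2m$. Hölder's inequality gives $\sum_j\pi_j^{1-1/b}\le(m^2)^{1/b}=2$. Also $\|\nabla v_j\|_2\le9$. The matrix in (A4) thus has trace at most $162b\le C\log(2k)$. ∎

**Choice of Parameters.** For small enough $c$ and $\epsilon_0$, and large enough $C$, condition (2) and $m<d$ hold in each case of the theorem.

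- For $p=1$ or $q=1$, use Lemma 6 with $n=C_0k$. Condition (2) follows from $k^{1/q+2/p-1}\le c'Q$ for a small constant $c'$. This also gives the bound $\Omega(Q^{p/2})$ quoted in Section 8.
- For $p=2$ and $q>1$, use Lemma 6 with $n=d-1$. Condition (2) follows from $1+kn^{1/q-1}\le c'Q$.
- For $1<p<2$ and $q>1$, use Lemma 7. Condition (2) follows from $k^{(1+1/q)(2-p)/p}\log(2k)\le c'Q$.

**The Reduction.** Bob holds $X$ and Alice holds $j$. They share the algorithm's random string and the order of all passes. For each of the $J$ steps and each of the $2^S$ states, Bob sends the state that results from reading $2g_X$.

Alice can now simulate the whole run on the stream of Lemma 5 and decide whether $j\in X$. By Lemma 2, $JS2^S\ge2^{k-4}$. Since $S\le2^S$, the theorem follows. ∎

### A.2 Proof of Theorem 2

We first analyze the two algorithms in the normalized case. Let
$$D_t(w)=f_t(w)-f_t(w_*)-\langle\nabla f_t(w_*),w-w_*\rangle,$$
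and let $D$ be the average of the $D_t$. Then $0\le D_t(w)\le\frac\kappa2\|w-w_*\|_2^2$, and Lemma 1 applies to $D$. We also use $\nabla f(w_*)=-w_*$ and $\|w_*\|_2\le1$.

**Lemma 8.** *With probability at least $0.8$, Algorithm 1 has $\ell_\infty$ error $O(\epsilon)$ and uses $\tilde O(k)$ bits.*

*Proof.* Let $z^\circ=Rw_*$ and $\xi_t=\nabla f_t(w_*)+w_*$. The $\xi_t$ average to zero and have norm at most $G+\kappa+1$. Up to a term that does not depend on $z$,
$$f_t(R^\top z)+\tfrac12\|z\|_2^2=D_t(R^\top z)+\langle R\xi_t,z-z^\circ\rangle+\tfrac12\|z-z^\circ\|_2^2.$$

Consider an update from $z$ to $z'$. Its objective is $(1+\eta)$-strongly convex. Compare its values at $z'$ and $z^\circ$, using $D_t\ge0$ and
$$\eta\langle R\xi_t,z'-z\rangle+\tfrac12\|z'-z\|_2^2\ge-\tfrac12\eta^2\|R\xi_t\|_2^2.$$
This gives
$$(1+2\eta)\|z'-z^\circ\|_2^2\le\|z-z^\circ\|_2^2+2\eta D_t(R^\top z^\circ)-2\eta\langle R\xi_t,z-z^\circ\rangle+\eta^2\|R\xi_t\|_2^2.$$
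The inner product has mean zero because the draw is fresh. Taking expectations over the draws and $R$, and iterating, we obtain
$$\mathbb E\|z_j-z^\circ\|_2^2\le(1+2\eta)^{-j}+\mathbb E\,D(R^\top Rw_*)+\epsilon^2/2.\tag{6}$$

Conditioned on $Rw_*$, we have $R^\top Rw_*=\chi w_*+g$. Here $\chi=\|Rw_*\|_2^2/\|w_*\|_2^2$, and $g$ is an isotropic Gaussian on $w_*^\perp$ with variance $\|Rw_*\|_2^2/k$ in each direction. The variable $\chi$ has mean one and variance $2/k$. By Lemma 1,
$$\mathbb E\,D(R^\top Rw_*)\le\kappa/k+\kappa d^{1-1/q}/k\le2\epsilon^2.$$
So (6) is at most $4\epsilon^2$ at the last step $J$, and $\|z_J-z^\circ\|_2\le9\epsilon$ with probability at least $0.95$.

By the Johnson–Lindenstrauss lemma, with probability at least $0.95$ all columns of $R$ have norm at most 2 and $\|R^\top Rw_*-w_*\|_\infty\le\epsilon$. On both events, $\|R^\top z_J-w_*\|_\infty\le19\epsilon$.

To bound the memory, round each iterate with Euclidean error at most $\epsilon/J$. Proximal maps are nonexpansive, so the total drift is at most $\epsilon$. By (6) and Markov's inequality, all iterates have squared norm $O(J)$ with probability at least $0.95$. Each entry then needs $O(\log(Jk/\epsilon))$ bits.

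For $R=I$ the same proof applies, with $D(R^\top Rw_*)=0$. ∎

**Lemma 9.** *With probability at least $0.8$, Algorithm 2 has $\ell_\infty$ error at most $27\epsilon$, and uses $\tilde O(k)$ bits and $\operatorname{poly}(Q,G)$ draws.*

*Proof.* Put $\nu=\kappa k^{-1/q}$. The parameters satisfy
$$W\ge1,\qquad\kappa\Delta^2k^{1-1/q}\le\epsilon^2,\qquad\nu\Delta\le\tau,\qquad\theta,\Delta\le\epsilon.$$

*A comparison point.* Let $\bar w_i=\operatorname{sign}((w_*)_i)(|(w_*)_i|-\theta)_+$. Since $\|w_*\|_p\le1$, we have $\|\bar w\|_1\le W$ and $\|\bar w-w_*\|_2^2\le\theta^{2-p}$. Hence $D(\bar w)\le\epsilon^2/2$.

Let $u^\circ_i$ minimize $\varphi_i(x)=r_i(x)-(w_*)_ix$. It has the sign of $(w_*)_i$ and magnitude
$$\Delta\cdot\#\{m\ge0:\ (m+U_i)\Delta<|\bar w_i|\}.$$
Thus $u^\circ$ rounds the coordinates of $\bar w$ to adjacent multiples of $\Delta$, independently and without bias. In particular, $\mathbb E\|u^\circ\|_1\le W$.

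Let $u^\bullet$ be an independent copy of $u^\circ$. The two differ in at most $2W/\Delta=2k$ coordinates in expectation. Given the set where they differ, the differences are $\pm\Delta$ with independent uniform signs. Jensen's inequality and Lemma 1 give
$$\mathbb E\,D(u^\circ)\le\mathbb E\,D(\bar w+u^\circ-u^\bullet)\le\epsilon^2/2+\kappa\Delta^2(2k)^{1-1/q}\le2.5\epsilon^2.$$
So with probability at least $0.9$, we have $\|u^\circ\|_1\le20W$ and $D(u^\circ)\le50\epsilon^2$. Fix such a choice of the $U_i$.

After subtracting a constant from $F$,
$$F(u)=D(u)+\sum_i\big(\varphi_i(u_i)-\varphi_i(u_i^\circ)\big)+\kappa(\|u\|_1-20W)_+^2,$$
and every term is nonnegative. We have $F(u^\circ)\le50\epsilon^2$ and $F(0)\le\kappa/2+\langle w_*,u^\circ\rangle\le21\kappa W$. Moreover, $|r_i'(x)-x|\le\theta+\Delta\le2\epsilon$ almost everywhere. Integrating this bound gives
$$F(u)\ge\tfrac12\big(\|u-w_*\|_\infty-2\epsilon\big)_+^2.\tag{7}$$

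*A potential.* Let $x_i=u_i\bmod\Delta$, and define
$$\Psi(u)=F(u)+\nu\sum_ix_i(\Delta-x_i).$$
We follow the process until it terminates or a search answers incorrectly.

A step stays within one closed cell of the grid $\Delta\mathbb Z$, where $r_i$ and $|u_i|$ are linear. So it changes $\Psi$ by at most
$$-2\tau h+\tfrac32\kappa h^2+\nu\Delta h\le-\tau h/2.$$

A compaction at level $l$ moves $2k$ coordinates by $\pm a$, where $a=2^lh$, each within its closed cell. It preserves $\|u\|_1$ exactly and each $r_i(u_i)$ in expectation. The added vector is a random signed sum of $k$ orthogonal vectors of squared length $2a^2$. By Lemma 1, it raises the expectation of $D$ by at most $2a^2\kappa k^{1-1/q}=2ka^2\nu$. It lowers the expectation of $\nu\sum_ix_i(\Delta-x_i)$ by exactly $2ka^2\nu$. Each compaction moves its coordinates to coarser grids, so only finitely many follow each step.

Therefore $\Psi+j\tau h/2$, where $j$ counts steps, is a nonnegative supermartingale. By the maximal inequality, it never exceeds $420\kappa W$ with probability at least $0.95$. On this event, there are at most $840\kappa W/(\tau h)=\operatorname{poly}(Q)$ steps, and $\|u\|_1\le41W$ throughout.

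After compaction, at most $41k$ coordinates are nonzero multiples of $\Delta$. Each of the $l_0=O(\log Q)$ levels holds fewer than $2k$ others. So $u$ takes $\tilde O(k)$ bits.

*Accuracy.* The nonsmooth parts of $F$ have separable directional derivatives, so
$$F'(u;v)=\sum_i|v_i|\,F'(u;\operatorname{sign}(v_i)e_i).$$
At termination, convexity gives
$$F(u)\le F(u^\circ)+4\tau\|u-u^\circ\|_1\le50\epsilon^2+244\epsilon^2.$$
By (7), $\|u-w_*\|_\infty\le27\epsilon$.

*The search.* While $\|u\|_1\le41W$, every $\|\nabla f_t(u)\|_2$ is at most $G_1=G+41\kappa W$. The only unknown part of $F'(u;\sigma e_i)$ is $\sigma\,\partial_if(u)$. Let $n_0=\lceil C(G_1/\tau)^2\log(1/\delta_0)\rceil$.

To *test* $i$, average $\partial_if_t(u)$ over $n_0$ fresh draws, rounding each value to the nearest multiple of $\tau/2$. By Hoeffding's inequality, the error is at most $\tau$ with probability $1-\delta_0$. Accept a direction if its estimated derivative is at most $-3\tau$. An accurate test accepts only directions with derivative at most $-2\tau$, and accepts every direction with derivative below $-4\tau$.

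Test each coordinate in the support of $u$. Then repeat the following $n_0$ times: draw $f_t$, select $i$ with probability $(\partial_if_t(u))^2/G_1^2$ (or select nothing), and test it.

Off the support, the known part of the derivative is nonnegative. A direction there with derivative below $-4\tau$ thus has $|\partial_if(u)|>4\tau$. By Jensen's inequality, its coordinate is selected with probability at least $16\tau^2/G_1^2$ in each trial. It is missed in all trials with probability at most $\delta_0$.

The search needs only a constant number of counters and indices. Taking $1/\delta_0=\operatorname{poly}(Q,G)$ makes all searches correct with probability at least $0.95$. The failure probabilities sum to at most $0.2$. ∎

**Removing the Normalization.** For $0\le i\le\lceil\log_2\rho\rceil$, let $B_i=2^{-i}B$. Run the appropriate algorithm on the losses $f_t(B_iw)/B_i^2$. These have the same Hessian bound and satisfy the gradient bound with $G=2\rho$. A run that exceeds its budget of memory, draws or $\ell_1$ norm returns zero.

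Shrink $\epsilon$ by a constant factor, take coordinatewise medians of $O(\log(\rho/\delta))$ independent runs, and rescale. With probability $1-\delta$, the resulting estimates satisfy
$$\|\hat w^{(i)}-w_*\|_\infty\le\epsilon B_i/6\quad\text{whenever }B_i\ge\|w_*\|_p.$$

Return $\hat w^{(i)}$ for the largest $i$ such that $\|\hat w^{(i)}-\hat w^{(l)}\|_\infty\le\epsilon B_l/3$ for all $l\le i$. Let $i_*$ be the largest index with $B_{i_*}\ge\|w_*\|_p$. This index passes the test, so the chosen index is at least $i_*$. The error is therefore at most $\epsilon B_{i_*}/2\le\epsilon\|w_*\|_p$. ∎

### A.3 Proof of Theorem 3

For part 1, the first $J_0$ entries of a random permutation of $[T]$ are within total variation distance $J_0^2/T$ of independent uniform draws. Run the algorithm of Theorem 2 on them.

For part 2, use the stream of Lemma 5 with all copies of $2g_X$ first. Bob sends the state reached after them, and Alice finishes the stream. Lemma 2 gives $S\ge2^{k-4}$.

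For part 3, let the algorithm of Theorem 2 use $S$ bits and $J_0$ draws. For each of its steps, sample a uniform stream position by reservoir sampling. In place of the sampled loss, store the map from states to states that this loss induces at that step. At the end of the stream, compose the maps. This reproduces the algorithm exactly and uses $O(J_0S2^S)=2^{\tilde O(K)}$ bits. ∎
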